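# HOMOTOPY DENSITY OF WEAK HENIG PROPER SOLUTIONS UNDER A SCALAR STRICTNESS CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han (J. Nonlinear Var. Anal. 7 (2023), 925–943) proved that the weak Henig proper solutions of a set optimization problem are dense among its minimal solutions. He assumed a solid cone with a bounded base, a compact feasible set, and a cone-upper semicontinuous, strictly quasi cone-convexlike objective with cone-compact values. We prove density for every closed convex cone with a base and for Hausdorff cone-upper semicontinuous convexlike objectives with cone-closed, cone-bounded values. Strictness is required of only one monotone scalarization, bounded below. Either its sublevel sets are compact, or the feasible set is complete and strictness is uniform on those sets. If the objective is also Hausdorff cone-lower semicontinuous on the minimal solutions, or if Han's hypotheses hold, then the whole minimal solution set can be pushed continuously and instantly into the proper one. Under Han's hypotheses, when the feasible set is a finite-dimensional cell consisting of minimal solutions, the weak Henig proper solution sets that occur are exactly the homotopy dense $F_\sigma$ subsets.

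**Keywords.** Absolute retract; Arrow–Barankin–Blackwell theorem; Henig dilating cone; Homotopy density; Set optimization problem.

## 1. Introduction

Proper efficiency discards efficient points with degenerate trade-offs, and density theorems show that little is lost in doing so. The first such theorem is due to Arrow, Barankin and Blackwell [1]. For the notion of Henig [2], density in vector optimization has been studied in [3–6], among many other papers.

Huerga, Jiménez and Novo [7] carried Henig's notion over to set optimization. For the problem of minimizing $F$ over $K$ with respect to a cone $C$, write $E_l$, $W_l$ and $H_l$ for the sets of minimal, weak minimal and weak Henig proper solutions. Han [8, Theorem 4.1] proved that
$$W_l=E_l=\operatorname{cl}H_l \tag{1.1}$$
when $C$ has a bounded base and the following condition holds.

**(H)** $\operatorname{int}C\ne\emptyset$, $K$ is nonempty and compact, and $F$ is $C$-u.s.c. and strictly quasi $l$-$C$-convexlike on $K$, with nonempty $C$-compact values.

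He also showed that $H_l$ is arcwise connected if (H) holds, $K$ is arcwise connected and $F$ is $C$-continuous [8, Theorem 5.2]. Under (H) and $C$-continuity, Chen and Han [9] proved that $E_l$ is contractible when $K$ is starshaped. Connectedness under strict natural quasi convexity is treated in [10], and weak solutions on compact sets in [11]. For convex vector problems, contractibility of the efficient set is classical [12, 13], and Pareto sets of smooth strongly convex problems are parametrized by weighted sums [14]. We know of no density theorem for set optimization that goes beyond (1.1) in the ways described next.

Our first aim is to weaken the hypotheses. Under conditions (A1)–(A3) of Section 2, we prove that $H_l\cap E_l$ is dense in $E_l$. These conditions ask for upper semicontinuity, convexlikeness with strictness for a single scalar function, and either compact sublevel sets or completeness with uniform strictness. The cone may have empty interior and no bounded base, as the positive cone of $L^2$ does. Neither $K$ nor the values of $F$ need be compact.

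Our second aim is to strengthen the conclusion. A subset $T$ of a space $E$ is *homotopy dense* if there is a homotopy $\Phi:E\times[0,1]\to E$ with $\Phi(x,0)=x$ and $\Phi(x,t)\in T$ for $t>0$ (see [15]). Assume either (H), or (A1)–(A3) together with Hausdorff $C$-lower semicontinuity of $F$ on $E_l$. Theorem 4.1 shows that every continuous map from a closed subset of a metric space into $E_l$ has a continuous extension whose new values all lie in $H_l\cap E_l$. Hence this set is homotopy dense in $E_l$, is contractible, and contains every point near which $E_l$ is a manifold without boundary. A special case is a homotopy version of the theorem of [1] for compact convex sets in normed spaces ordered by a closed cone with a base.

Our third aim is a converse. For problems satisfying (H) in which $E_l=K$ is a finite-dimensional cell, we determine all sets that can occur as $H_l$.

Several ingredients are borrowed. Shrinking sublevel sets with respect to dilating cones appear in the proof of [8, Theorem 4.1]. Unique minimizers of scalarizations in the style of [17] are used in [8, 9]. We combine these with a Tikhonov-type regularization and Dugundji's partition of unity [16].

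Section 2 states the assumptions and Section 3 studies the scalarizations. Section 4 contains the extension and density theorems. Section 5 gives the topological consequences, the converse and three counterexamples.

## 2. Preliminaries

Let $X$ and $Y$ be real normed spaces, and let $B_Y$ be the closed unit ball of $Y$. Throughout, $C\subseteq Y$ is a closed convex cone with a base $\bar B$. This means that $\bar B$ is nonempty and convex, $0\notin\operatorname{cl}\bar B$, and $C=\operatorname{cone}\bar B$. Put
$$\delta=\inf_{b\in\bar B}\|b\|,\qquad C_\varepsilon=\operatorname{cl}\operatorname{cone}(\bar B+\varepsilon B_Y)\quad(0\le\varepsilon<\delta).$$
These closed convex cones increase with $\varepsilon$. Moreover, $C_0=C$, and $C\setminus\{0\}\subseteq\operatorname{int}C_\varepsilon$ for $\varepsilon>0$.

Separating $\bar B$ from the open ball of radius $\delta$, we fix $f\in Y^*$ with $\|f\|=1$ and $f\ge\delta$ on $\bar B$. Then
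$$f(\lambda(b+\varepsilon w))\ge\lambda(\delta-\varepsilon)\qquad(\lambda\ge0,\ b\in\bar B,\ w\in B_Y),\tag{2.1}$$
so $f\ge0$ on $C_\varepsilon$. If $c=\lim\lambda_n(b_n+\varepsilon w_n)$ and $f(c)=0$, then $\lambda_n\to0$, so $c\in C$ and hence $c=0$. Thus $C_\varepsilon$ is pointed.

A set $A\subseteq Y$ is *$C$-closed* if $A+C$ is closed, and *$C$-bounded* if $A\subseteq MB_Y+C$ for some $M>0$. It is *$C$-compact* if every cover of $A$ by sets $U+C$, with $U$ open, has a finite subcover. A $C$-compact set is $C$-closed and $C$-bounded [18].

For a convex cone $P$, write $A\le_P^lA'$ if $A'\subseteq A+P$, and $A\ll_P^lA'$ if $A'\subseteq A+\operatorname{int}P$. Given a nonempty set $K\subseteq X$ and $F:K\to2^Y$ with nonempty values, we study
$$\text{(SOP)}\qquad\min F(x)\quad\text{subject to}\quad x\in K.$$
Put $Q(v,P)=\{x\in K:F(x)\le_P^lF(v)\}$.

**Definition 2.1.** A point $v\in K$ belongs to

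(i) $E_l(P)$ if $F(x)\le_P^lF(v)$ implies $F(v)\le_P^lF(x)$ for all $x\in K$;

(ii) $W_l(P)$ if $F(x)\ll_P^lF(v)$ implies $F(v)\ll_P^lF(x)$ for all $x\in K$;

(iii) $H_l$ if $v\in W_l(C_\varepsilon)$ for some $\varepsilon\in(0,\delta)$;

(iv) $S_l$ if $Q(v,C_\varepsilon)=\{v\}$ for some $\varepsilon\in(0,\delta)$.

We write $E_l=E_l(C)$ and, when $\operatorname{int}C\neq\emptyset$, $W_l=W_l(C)$. Points of $S_l$ are called *strict Henig solutions*.

**Remark 2.1.** If $Q(v,P)=\{v\}$, then $v\in E_l(P)\cap W_l(P)$. Since $Q(v,C)\subseteq Q(v,C_\varepsilon)$, it follows that $S_l\subseteq H_l\cap E_l$.

**Definition 2.2.** Let $G$ be a set-valued mapping from a metric space into $Y$. It is

(i) *$C$-u.s.c.* if, for each $x_0$ and each neighborhood $V$ of $G(x_0)$, one has $G(x)\subseteq V+C$ for $x$ near $x_0$;

(ii) *Hausdorff $C$-u.s.c.* if, for each $x_0$ and $\alpha>0$, one has $G(x)\subseteq G(x_0)+\alpha B_Y+C$ for $x$ near $x_0$;

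(iii) *Hausdorff $C$-l.s.c.* if, for each $x_0$ and $\alpha>0$, one has $G(x_0)\subseteq G(x)+\alpha B_Y+C$ for $x$ near $x_0$.

Clearly (i) implies (ii). The mapping $F$ is *strictly quasi $l$-$C$-convexlike* if, for distinct $x_1,x_2\in K$, there are $x_3\in K$ and $t\in[0,1]$ with
$$tF(x_1)+(1-t)F(x_2)\subseteq F(x_3)+\operatorname{int}C.$$
For convex $K$, it is *$C$-convex* if $tF(x_1)+(1-t)F(x_2)\subseteq F(tx_1+(1-t)x_2)+C$ for all $x_1,x_2\in K$ and $t\in[0,1]$.

For $v,x\in K$ and $\varepsilon\in[0,\delta)$, define
$$g_{v,\varepsilon}(x)=\sup_{y\in F(v)}\operatorname{dist}(y,F(x)+C_\varepsilon).$$

**Definition 2.3.** A function $h:K\to\mathbb R$ is a *Henig scalarization* of $F$ if there is $\beta\in(0,\delta)$ such that
$$h(x)-h(v)\le g_{v,\beta}(x)\qquad(x,v\in K).\tag{2.2}$$

**Remark 2.2.** Suppose that $F$ has $C$-bounded values, and let $\xi\in Y^*$ satisfy $\|\xi\|=1$ and $\xi\ge0$ on $C_\beta$. Then $\sigma_\xi(x)=\inf\xi(F(x))$ is finite. It satisfies (2.2), because
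$$\sigma_\xi(x)\le\xi(y)+\operatorname{dist}(y,F(x)+C_\beta)\qquad(y\in Y).$$
In particular, $h_0:=\sigma_f$ satisfies (2.2) for every $\beta\in(0,\delta)$.

Our assumptions are as follows.

**(A1)** $F$ is Hausdorff $C$-u.s.c. on $K$, with nonempty, $C$-closed and $C$-bounded values.

**(A2)** There is a Henig scalarization $h$, bounded below, such that for all distinct $x_1,x_2\in K$ there are $x_3\in K$, $t\in[0,1]$ and $\eta>0$ with
$$tF(x_1)+(1-t)F(x_2)\subseteq F(x_3)+C,\qquad h(x_3)\le th(x_1)+(1-t)h(x_2)-\eta.\tag{2.3}$$

**(A3)** One of the following holds.

- (a) Every set $\{h\le M\}$ is compact.
- (b) $K$ is complete, and for all $M\in\mathbb R$ and $r>0$ a single number $\eta=\eta(M,r)>0$ serves in (A2) for all $x_1,x_2\in\{h\le M\}$ with $\|x_1-x_2\|\ge r$.

For solid cones we also use a stronger condition.

**(U)** $K$ is complete, $h_0$ is bounded below, and $k\in Y$ satisfies $k+B_Y\subseteq C$. For every $r>0$ there is $\eta>0$ such that, whenever $x_1,x_2\in K$ and $\|x_1-x_2\|\ge r$, some $x_3\in K$ and $t\in[0,1]$ satisfy
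$$tF(x_1)+(1-t)F(x_2)\subseteq F(x_3)+\eta k+C.\tag{2.4}$$

The inclusion $k+B_Y\subseteq C$ gives $k\in\operatorname{int}C$, $B_Y\subseteq-k+C$ and $f(k)\ge1$.

**Lemma 2.1.** *Condition (H) implies (A1) and (U).*

*Proof.* Condition (A1) is immediate. By (A1) and Remark 2.2, $h_0$ is finite and lower semicontinuous, so it is bounded below on the compact set $K$. Choose $k$ with $k+B_Y\subseteq C$.

Let $x_1\ne x_2$, and take $x_3$ and $t$ from strict quasi convexlikeness. The open sets $O_\eta=F(x_3)+\eta k+\operatorname{int}C$ are stable under addition of $C$. They increase to $F(x_3)+\operatorname{int}C$ as $\eta\downarrow0$.

For $a\in F(x_1)$, the sets $\{y:ta+(1-t)y\in O_\eta\}$, $\eta>0$, are open, nested and stable under addition of $C$, and they cover $F(x_2)$. By $C$-compactness, $ta+(1-t)F(x_2)\subseteq O_{2\eta_a}$ for some $\eta_a>0$. Therefore
$$ta'+(1-t)F(x_2)\subseteq O_{\eta_a}\qquad\text{for all }a'\in a-\eta_ak+\operatorname{int}C.$$
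Finitely many of the sets $a-\eta_ak+\operatorname{int}C$ cover $F(x_1)$. Hence (2.4) holds for some $\eta>0$.

By (A1), the same $x_3$ and $t$ satisfy (2.4), with $\eta/2$, for all pairs near $(x_1,x_2)$. Since the pairs at distance at least $r$ form a compact set, (U) follows. □

**Lemma 2.2.** *Assume (A1) and (U). Then (A2) and (A3) hold with $h=h_0$. For every $\varepsilon\in[0,\delta)$,*
$$W_l(C_\varepsilon)=E_l(C_\varepsilon)=\{v\in K:Q(v,C_\varepsilon)=\{v\}\},$$
*and this set is closed. In particular, $W_l=E_l$, and $H_l=S_l$ is an $F_\sigma$ set.*

*Proof.* Applying $f$ to (2.4) gives (2.3) for $h_0$, and (A3)(b) follows.

Let $D$ be the set of $v\in K$ such that $F(v)\subseteq F(x)+\eta k+C_\varepsilon$ for some $x\in K$ and $\eta>0$. By (A1), $D$ is open in $K$. For such $v$ and $x$ we have $F(x)\ll^l_{C_\varepsilon}F(v)$ and $h_0(x)<h_0(v)$. The latter excludes $F(v)\le^l_{C_\varepsilon}F(x)$. Thus $D$ meets neither $W_l(C_\varepsilon)$ nor $E_l(C_\varepsilon)$.

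If $x\in Q(v,C_\varepsilon)$ and $x\ne v$, then
$$F(v)\subseteq tF(x)+(1-t)F(v)+C_\varepsilon\qquad(0\le t\le1),$$
so $v\in D$ by (2.4). Hence $Q(v,C_\varepsilon)=\{v\}$ for $v\notin D$, and Remark 2.1 shows that all three sets equal $K\setminus D$. These sets grow as $\varepsilon$ decreases, so $H_l$ is a countable union of them. □

## 3. Scalarizing Functions Associated with the Henig Dilating Cone

In this section (A1)–(A3) are assumed, and $\beta$ is as in (2.2). Adding a constant to $h$, we suppose from now on that $h\ge0$.

**Lemma 3.1.** *Let $v\in K$ and $\varepsilon\in[0,\beta]$.*

(i) *The function $g_{v,\varepsilon}$ is finite, is nonincreasing in $\varepsilon$, and vanishes at $v$. Also $h\le h(v)+g_{v,\varepsilon}$.*

(ii) *If $\alpha\ge0$ and $F(x)\subseteq F(x')+\alpha B_Y+C_\varepsilon$, then $\varphi(x')\le\varphi(x)+\alpha$ for each $\varphi\in\{g_{v,\varepsilon},h,h_0\}$. In particular, these functions are lower semicontinuous.*

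(iii) *The inclusion in (2.3) implies $g_{v,\varepsilon}(x_3)\le tg_{v,\varepsilon}(x_1)+(1-t)g_{v,\varepsilon}(x_2)$.*

*Proof.* (i) If $F(v)\subseteq MB_Y+C$ and $a\in F(x)$, then $g_{v,\varepsilon}(x)\le M+\|a\|$. The other claims follow from the definition and (2.2).

(ii) The assumption gives $F(x)+C_\varepsilon\subseteq F(x')+C_\varepsilon+\alpha B_Y$, which proves the claim for $g_{v,\varepsilon}$. It also gives $g_{x,\beta}(x')\le\alpha$, which proves the claim for $h$ and $h_0$. Lower semicontinuity now follows from (A1).

(iii) If $y_j\in F(x_j)+C_\varepsilon$ for $j=1,2$, then $ty_1+(1-t)y_2\in F(x_3)+C_\varepsilon$. For every $y$,
$$\|y-ty_1-(1-t)y_2\|\le t\|y-y_1\|+(1-t)\|y-y_2\|.$$
Take infima over $y_1,y_2$ and then the supremum over $y\in F(v)$. □

For $v\in K$ and $\varepsilon\in(0,\beta]$, put
$$N_\varepsilon(v)=\{x\in K:g_{v,\varepsilon}(x)\le\varepsilon\}.$$
By Lemma 3.1, these sets are closed in $K$, contain $v$, and shrink as $\varepsilon\downarrow0$. Moreover, $h\le h(v)+\varepsilon$ on $N_\varepsilon(v)$.

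**Lemma 3.2.** *If $v\in E_l$, then $\operatorname{diam}N_\varepsilon(v)\to0$ as $\varepsilon\downarrow0$.*

*Proof.* We first show that $Q(v,C)=\{v\}$. Suppose that $x\in Q(v,C)$ and $x\ne v$. Then $h(x)\le h(v)$. Applying (A2) to $x$ and $v$ gives $x_3$ with
$$F(v)\subseteq tF(x)+(1-t)F(v)+C\subseteq F(x_3)+C,\qquad h(x_3)<h(v).$$
Minimality of $v$ yields $F(x_3)\subseteq F(v)+C$. Hence $h(v)\le h(x_3)$, a contradiction.

Next, let $x\in\bigcap_\varepsilon N_\varepsilon(v)$ and $y\in F(v)$. For each $\varepsilon\in(0,\beta]$ we can write
$$y=a+\lambda(b+\varepsilon w)+2\varepsilon w',\qquad a\in F(x),\ \lambda\ge0,\ b\in\bar B,\ w,w'\in B_Y.$$
By (2.1), $\lambda(\delta-\varepsilon)\le f(y)-h_0(x)+2\varepsilon$. Consequently,
$$\operatorname{dist}(y,F(x)+C)\le\lambda\varepsilon+2\varepsilon\le\varepsilon\,\frac{f(y)-h_0(x)+2\varepsilon}{\delta-\varepsilon}+2\varepsilon\longrightarrow0.$$
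Since $F(x)+C$ is closed, $x\in Q(v,C)$. Thus $\bigcap_\varepsilon N_\varepsilon(v)=\{v\}$. Under (A3)(a) the sets $N_\varepsilon(v)$ are compact, and the lemma follows.

Assume (A3)(b). Put $M=h(v)+\beta$ and $\mu_\varepsilon=\inf_{N_\varepsilon(v)}h$. As $\varepsilon\downarrow0$, $\mu_\varepsilon$ increases to some $\mu\le h(v)$. If $x_1,x_2\in N_\varepsilon(v)$, then any point $x_3$ satisfying (2.3) lies in $N_\varepsilon(v)$, by Lemma 3.1(iii). Hence
$$x_1,x_2\in N_\varepsilon(v),\quad\max_jh(x_j)<\mu_\varepsilon+\eta(M,r)\quad\Longrightarrow\quad\|x_1-x_2\|<r.\tag{3.1}$$

Choose $\varepsilon_n\downarrow0$ and $u_n\in N_{\varepsilon_n}(v)$ with $h(u_n)\le\mu+1/n$. Given $r>0$, we have $\mu+1/n<\mu_{\varepsilon_n}+\eta(M,r)$ for large $n$. Then (3.1) gives $\|u_j-u_n\|<r$ for all $j\ge n$. So $(u_n)$ converges in $K$. Its limit belongs to every $N_\varepsilon(v)$ and therefore equals $v$. Lower semicontinuity gives $\mu=h(v)$.

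Thus, for each $r>0$ and all small $\varepsilon$, we have $h\le h(v)+\varepsilon<\mu_\varepsilon+\eta(M,r)$ on $N_\varepsilon(v)$. By (3.1), $\operatorname{diam}N_\varepsilon(v)\le r$. □

**Theorem 3.1.** *Assume (A1)–(A3). Let $\gamma_i=g_{v_i,\varepsilon_i}+\varepsilon_ih$, where $v_i\in K$ and $\varepsilon_i\in(0,\beta]$ for $1\le i\le n$. For each $\lambda$ in the standard simplex, $\gamma=\sum_i\lambda_i\gamma_i$ has a unique minimizer $m(\gamma)$ on $K$. This point belongs to $S_l$ and depends continuously on $\lambda$.*

*Proof.* Put $\sigma=\sum_i\lambda_i\varepsilon_i>0$. The function $\gamma$ is lower semicontinuous, and $\gamma\ge\sigma h\ge0$. By Lemma 3.1(iii), (2.3) implies
$$\gamma(x_3)\le t\gamma(x_1)+(1-t)\gamma(x_2)-\sigma\eta.\tag{3.2}$$
So $\gamma$ has at most one minimizer.

A minimizing sequence stays in some set $\{h\le M\}$. Under (A3)(a) it is relatively compact, and all its cluster points are minimizers. Under (A3)(b), (3.2) shows that two of its terms with values below $\inf\gamma+\sigma\eta(M,r)$ are at distance less than $r$, so it is Cauchy. In both cases $m(\gamma)$ exists and every minimizing sequence converges to it.

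Let $\varepsilon=\min_i\varepsilon_i$ and $x\in Q(m(\gamma),C_\varepsilon)$. Lemma 3.1(ii) with $\alpha=0$ gives $\gamma(x)\le\gamma(m(\gamma))$, so $x=m(\gamma)$. Hence $m(\gamma)\in S_l$.

Finally, let $\lambda^j\to\lambda$, and let $\gamma^j$ be the corresponding combinations. Put $\theta_j=\min\{\lambda_i^j/\lambda_i:\lambda_i>0\}$, so that $\theta_j\to1$. Since all $\gamma_i\ge0$,
$$\theta_j\,\gamma(m(\gamma^j))\le\gamma^j(m(\gamma^j))\le\gamma^j(m(\gamma))\longrightarrow\min\gamma.$$
Thus $(m(\gamma^j))$ is a minimizing sequence for $\gamma$, and it converges to $m(\gamma)$. □

## 4. Homotopy Density of the Weak Henig Proper Solution Set

We now prove the main result.

**Theorem 4.1.** *Assume (A1)–(A3). Let $Z_0$ be a closed subset of a metric space $(Z,d)$, and let $p:Z_0\to E_l$ be continuous. Suppose that*

(i) *$F\circ p$ is Hausdorff $C$-l.s.c., or*

(ii) *(U) holds.*

*Then $p$ has a continuous extension $\bar p:Z\to E_l$ such that*
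$$\bar p(Z\setminus Z_0)\subseteq S_l\subseteq H_l.$$

*Proof.* By Theorem 3.1, $S_l\ne\emptyset$. If $Z_0=\emptyset$, a constant map suffices, so let $Z_0\ne\emptyset$.

*Step 1: construction.* Cover $Z\setminus Z_0$ by the open balls with center $z\in Z\setminus Z_0$ and radius $\frac12\operatorname{dist}(z,Z_0)$. Take a locally finite partition of unity $(\lambda_i)$ on $Z\setminus Z_0$ subordinate to this cover. Let $z_i$ be the center of a ball containing $\{\lambda_i>0\}$. Put $d_i=\operatorname{dist}(z_i,Z_0)$, and choose $a_i\in Z_0$ with $d(z_i,a_i)<2d_i$.

If $\lambda_i(z)>0$ and $a\in Z_0$, then $d_i\le d_i/2+d(z,a)$. Hence
$$d_i\le2d(z,a),\qquad d(a_i,a)\le\tfrac52d_i+d(z,a)\le6d(z,a).\tag{4.1}$$

Put $v_i=p(a_i)\in E_l$. By Lemma 3.2 and the lower semicontinuity of $h_0$, we can choose $0<\varepsilon_i\le\min\{\beta,d_i\}$ such that
$$h_0\ge h_0(v_i)-d_i\quad\text{on }N_{\varepsilon_i}(v_i).\tag{4.2}$$
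Let $\gamma_i=g_{v_i,\varepsilon_i}+\varepsilon_ih$. Define $\bar p=p$ on $Z_0$ and
$$\bar p(z)=m\Big(\sum_i\lambda_i(z)\gamma_i\Big)\qquad(z\in Z\setminus Z_0).$$
By Theorem 3.1 and local finiteness, $\bar p$ is continuous on the open set $Z\setminus Z_0$ and maps it into $S_l$.

*Step 2: an estimate near $Z_0$.* Let $\zeta_n\in Z\setminus Z_0$ converge to $a\in Z_0$. Put $v=p(a)$ and $m_n=\bar p(\zeta_n)$. It remains to prove that $m_n\to v$.

Since $m_n$ minimizes $\sum_i\lambda_i(\zeta_n)\gamma_i$, there is an index $i_n$ with
$$\lambda_{i_n}(\zeta_n)>0,\qquad\gamma_{i_n}(m_n)\le\gamma_{i_n}(v).$$
Write $u_n=v_{i_n}$ and $\tau_n=\varepsilon_{i_n}$. By (4.1), $a_{i_n}\to a$, $u_n\to v$ and $\tau_n\le d_{i_n}\to0$. Condition (A1) gives $g_{u_n,0}(v)\to0$. As $h\ge0$,
$$g_{u_n,\tau_n}(m_n)\le\gamma_{i_n}(v)\le g_{u_n,0}(v)+\tau_nh(v)\longrightarrow0.$$
So there are positive numbers $\alpha_n\to0$ with
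$$F(u_n)\subseteq F(m_n)+\alpha_nB_Y+C_{\tau_n},\qquad F(u_n)\subseteq F(v)+\alpha_nB_Y+C.\tag{4.3}$$

*Step 3: case (i).* After enlarging $\alpha_n$, still with $\alpha_n\to0$, we also have $F(v)\subseteq F(u_n)+\alpha_nB_Y+C$. By (4.3), $g_{v,\tau_n}(m_n)\le2\alpha_n$. Thus, for large $n$, $m_n\in N_{\rho_n}(v)$ with $\rho_n=\max\{2\alpha_n,\tau_n\}\to0$. Lemma 3.2 gives $m_n\to v$.

*Step 4: case (ii).* Suppose that $\|m_n-v\|\ge r>0$ along a subsequence. By (U), there are a fixed $\eta>0$, points $x_n\in K$ and numbers $t_n\in[0,1]$ with
$$t_nF(m_n)+(1-t_n)F(v)\subseteq F(x_n)+\eta k+C.$$
Using (4.3) and $B_Y\subseteq-k+C$, we obtain
$$F(u_n)\subseteq t_nF(u_n)+(1-t_n)F(u_n)\subseteq F(x_n)+(\eta-\alpha_n)k+C_{\tau_n}.$$
Once $\alpha_n<\eta$, this gives $x_n\in N_{\tau_n}(u_n)$. Applying $f$ also gives $h_0(x_n)\le h_0(u_n)-(\eta-\alpha_n)$. By (4.2), $\eta\le\alpha_n+d_{i_n}\to0$, a contradiction. Hence $m_n\to v$. □

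**Corollary 4.1.** *Assume (A1)–(A3). Then $\emptyset\ne E_l\subseteq\operatorname{cl}S_l$. Any two minimal solutions are joined by a path $\bar p:[0,1]\to E_l$ with $\bar p((0,1))\subseteq S_l$. Under (A1) and (U), and in particular under (H), the equalities (1.1) hold.*

*Proof.* Nonemptiness follows from Theorem 3.1. Apply Theorem 4.1 with $Z=[0,1]$ and $Z_0=\{0,1\}$, allowing equal endpoints. Condition (i) holds because $Z_0$ is discrete. The last assertion follows from Lemmas 2.1 and 2.2. □

**Theorem 4.2.** *Assume (A1)–(A3), and suppose that $F|_{E_l}$ is Hausdorff $C$-l.s.c. or that (U) holds. Then there is a continuous map $\Phi:E_l\times[0,1]\to E_l$ such that*
$$\|\Phi(x,t)-x\|\le t\quad\text{for all }(x,t),\qquad\Phi(x,t)\in S_l\quad\text{for }t>0.$$
*In particular, $S_l$ and $H_l\cap E_l$ are homotopy dense in $E_l$. Under (H), $H_l$ is homotopy dense in $W_l=E_l$.*

*Proof.* Apply Theorem 4.1 to $Z=E_l\times[0,1]$, $Z_0=E_l\times\{0\}$ and $p(x,0)=x$. The function
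$$\omega(x,s)=s+\max_{0\le s'\le s}\|\bar p(x,s')-x\|$$
is continuous and strictly increasing in $s$, with $\omega(x,0)=0$ and $\omega(x,1)\ge1$. Thus $\omega(x,s)=t$ has a unique solution $s(x,t)\in[0,1]$, which is positive when $t>0$. The function $s(\cdot,\cdot)$ has a closed graph and takes values in a compact interval, so it is continuous. Put $\Phi(x,t)=\bar p(x,s(x,t))$. □

The scalarization in (A2) need not be linear. For convex problems, this allows strict convexity to be replaced by injectivity.

**Corollary 4.2.** *Let $K$ be compact and convex. Let $F$ be $C$-convex and Hausdorff $C$-l.s.c., and let it satisfy (A1). Suppose that $x\mapsto\operatorname{cl}(F(x)+C_\beta)$ is injective on $K$ for some $\beta\in(0,\delta)$. Then (A2) and (A3) hold, and $S_l$ is homotopy dense in $E_l$.*

*Proof.* The functions $\sigma_\xi$ of Remark 2.2 are continuous and convex. Taking $x_1=x_2$ in the definition of $C$-convexity shows that the sets $\operatorname{cl}(F(x)+C_\beta)$ are convex. By injectivity and the separation theorem, the functions $\sigma_\xi$ separate the points of $K$. The complement of the diagonal in $K\times K$ is Lindelöf, so a sequence $(\sigma_{\xi_j})_{j\ge1}$ already separates them. Put
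$$h(x)=\sum_{j\ge1}2^{-j}\log\big(1+e^{\sigma_{\xi_j}(x)}\big).$$
The series converges, since $\sigma_{\xi_j}(x)\le\|y\|$ for any fixed $y\in F(x)$.

The function $s\mapsto\log(1+e^s)$ is positive, increasing, $1$-Lipschitz and strictly convex. Hence $h$ is nonnegative, satisfies (2.2), and is strictly convex. Thus (A2) holds with $t=\frac12$ and $x_3=\frac12(x_1+x_2)$. By (A1) and (2.2), $h$ is lower semicontinuous, so (A3)(a) holds. Theorem 4.2 applies. □

**Corollary 4.3.** *Let $K\subseteq Y$ be nonempty, compact and convex. The points of $K$ that minimize over $K$ a continuous linear functional strictly positive on $C\setminus\{0\}$ form a homotopy dense subset of the efficient set of $K$.*

*Proof.* Such points are efficient. Since $C_\beta$ is pointed, Corollary 4.2 applies to $F(x)=\{x\}$. If $v\in S_l$, then $K$ misses $v-\operatorname{int}C_\varepsilon$ for some $\varepsilon>0$. Separation gives a nonzero $\xi$, nonnegative on $C_\varepsilon$, that is minimized over $K$ at $v$. This functional satisfies $\xi\ge\varepsilon\|\xi\|$ on $\bar B$. □

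**Example 4.1.** Let $K$ be a nonempty closed convex subset of a Hilbert space. Give $Y=\mathbb R\times L^2(0,1)$ its Hilbert norm, and put
$$C=\mathbb R_+\times L^2_+,\qquad\bar B=\Big\{(s,y)\in C:s+\int y=1\Big\}.$$
This cone has empty interior and no bounded base. Let $G:K\to2^{L^2}$ be $L^2_+$-convex and Hausdorff continuous, with nonempty compact values. Put $F(x)=\{\|x\|^2\}\times G(x)$.

Here $f(s,y)=(s+\int y)/\sqrt2$, so $h_0$ is continuous and strongly convex, hence bounded below. Midpoints give (A2) and (A3)(b) with $\eta(M,r)=r^2/(4\sqrt2)$. Thus Theorem 4.2 applies.

**Remark 4.1.** These results extend [8, Theorem 4.1] in the following respects.

(i) The cone need not be solid, and its base need not be bounded.

(ii) Compactness of $K$ is replaced by (A3), and $C$-compactness of the values by $C$-closedness and $C$-boundedness.

(iii) Strictness with respect to $\operatorname{int}C$ is replaced by strictness of one scalar function.

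(iv) Under the hypotheses of [8, Theorem 4.1] alone, density is strengthened to homotopy density and to the extension property of Theorem 4.1.

## 5. Connectedness and Shape of the Weak Henig Proper Solution Set

A nonempty metric space $T$ is an absolute retract if and only if every continuous map from a closed subset of a metric space into $T$ extends continuously to the whole space. Absolute retracts are contractible and locally contractible [16, 19].

**Lemma 5.1.** *Let $T$ be homotopy dense in a metric space $E$. If $x_0\in E$ has an open neighborhood homeomorphic to $\mathbb R^n$, where $n\ge1$, then $x_0\in T$.*

*Proof.* Identify the neighborhood with $\mathbb R^n$ and $x_0$ with $0$. Let $\Phi$ be a homotopy as in the definition of homotopy density. For small $t>0$, compactness shows that $\Phi(\cdot,t)$ maps the closed unit ball into $\mathbb R^n$ and moves its points by at most $1$. By Brouwer's theorem, $x\mapsto x-\Phi(x,t)$ has a fixed point $x$ in that ball. Then $x_0=\Phi(x,t)\in T$. □

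**Theorem 5.1.** *Assume (A1)–(A3), and let $S_l\subseteq T\subseteq E_l$. Then $T$ is arcwise connected. If, in addition, $F|_{E_l}$ is Hausdorff $C$-l.s.c. or (U) holds, then:*

(i) *$T$ is an absolute retract;*

(ii) *every point of $E_l$ with an open neighborhood in $E_l$ homeomorphic to $\mathbb R^n$, $n\ge1$, belongs to $S_l$. In particular, if $X=\mathbb R^n$, every interior point of $E_l$ is weak Henig proper.*

*Proof.* The first claim follows from Corollary 4.1. If $p$ takes values in $T$, so does the extension in Theorem 4.1, which proves (i). Assertion (ii) follows from Theorem 4.2 and Lemma 5.1. □

**Remark 5.1.** Under (H), Theorem 5.1 applies to $T=H_l$. Thus the arcwise connectedness of $K$ and the $C$-lower semicontinuity of $F$ can both be deleted from [8, Theorem 5.2], and $H_l$ is even contractible. The connectedness result [8, Theorem 5.1], which involves no strictness, is not covered by our theorems.

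The next theorem shows that, on cells, Lemma 2.2 and Theorem 4.2 give all the restrictions on $H_l$.

**Theorem 5.2.** *Let $K\subseteq X$ be homeomorphic to the closed unit ball of $\mathbb R^n$, $n\ge1$, and let $K^\circ$ correspond to the open ball. For $T\subseteq K$, the following are equivalent.*

(a) *There is a problem (SOP) on $K$ satisfying (H), with $E_l=K$ and $H_l=T$.*

(b) *$T$ is a homotopy dense $F_\sigma$ subset of $K$.*

(c) *$T$ is an $F_\sigma$ subset of $K$ containing $K^\circ$.*

*In (a) one may take $Y=\mathbb R^{n+1}$, a cone with a bounded base, and $F$ single-valued and continuous.*

*Proof.* Lemmas 2.1 and 2.2 and Theorem 4.2 show that (a) implies (b). Lemma 5.1 shows that (b) implies (c).

Assume (c). Condition (H) and the solution sets are preserved by homeomorphisms of $K$. So we may take $K$ to be the Euclidean unit ball, with boundary sphere $\Sigma$. Write $T\cap\Sigma=\bigcup_{j\ge1}T_j$ with $T_j$ closed, and put
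$$q=1-\sum_{j\ge1}2^{-j-1}\mathbf 1_{T_j}\quad\text{on }\Sigma.$$
Then $q$ is lower semicontinuous, $\frac12\le q\le1$, and $q<1$ exactly on $T\cap\Sigma$. Define
$$\phi(x)=\sup_{w\in\Sigma}q(w)(\langle w,x\rangle-1),\qquad\theta(x)=\tfrac12\phi(x)+\tfrac14|x|^2.$$
The function $\phi$ is convex and $1$-Lipschitz, and it vanishes on $\Sigma$. Hence $\theta$ is continuous and strictly convex.

Give $Y=\mathbb R^n\times\mathbb R$ the norm $\max\{|z|,|s|\}$, and set
$$C=\{(z,s):s\ge|z|\},\qquad\bar B=\{(z,1):|z|\le1\},\qquad F(x)=\{(x,\theta(x))\}.$$
Midpoints show that (H) holds. Here $\delta=1$ and $C_\varepsilon=\{(z,s):s\ge\frac{1-\varepsilon}{1+\varepsilon}|z|\}$. Put
$$\Lambda(x)=\sup_{x'\in K\setminus\{x\}}\frac{\theta(x)-\theta(x')}{|x-x'|}.$$
Then $x\in W_l(C_\varepsilon)$ if and only if $\Lambda(x)\le\frac{1-\varepsilon}{1+\varepsilon}$. Therefore $E_l=W_l=\{\Lambda\le1\}$ and $H_l=\{\Lambda<1\}$.

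Since $|x|^2-|x'|^2\le2|x|\,|x-x'|$, we have $\Lambda(x)\le(1+|x|)/2$. Thus $E_l=K$ and $K^\circ\subseteq H_l$. For $w\in\Sigma$,
$$\phi(w)-\phi(x')\le q(w)\langle w,w-x'\rangle,$$
so $\Lambda(w)\le(1+q(w))/2$. Thus $T\subseteq H_l$.

Finally, let $w\in\Sigma\setminus T$, so that $q(w)=1$, and fix $c\in(0,1)$. By lower semicontinuity, there is $\tau\in(0,1)$ such that $q(w')>c$ whenever $w'\in\Sigma$ and $\langle w',w\rangle>1-\tau$. For $0<s<1$, the number $1-(1-s)\langle w',w\rangle$ is always at least $s$. It is at least $\tau$ when $\langle w',w\rangle\le1-\tau$. Hence
$$-\phi((1-s)w)\ge\min\{cs,\tau/2\}.$$
For small $s$ this gives
$$\frac{\theta(w)-\theta((1-s)w)}{s}\ge\frac c2+\frac{2-s}{4}.$$
Letting $s\downarrow0$ and then $c\uparrow1$, we find $\Lambda(w)\ge1$. So $w\notin H_l$, and $H_l=T$. □

We close with three examples on the hypotheses. In each of them, $C$ is the nonnegative orthant and $\bar B$ is the standard simplex.

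**Example 5.1** (convexity cannot replace (A2)). For $c\ge1$, let $K$ be the convex hull of the compact set
$$\Gamma=\{(s,s^2,\sin(1/s)):0<s\le1\}\cup\{(0,0,w):|w|\le c\},$$
and let $F(x)=\{(-x_1,x_2)\}$. On $K$ we have $x_2\ge x_1^2$, with equality exactly on $\Gamma$. It follows that $E_l=\Gamma$. Since $F$ is single-valued, $H_l\subseteq E_l$.

A point of $\Gamma$ with $x_1=s>0$ minimizes the strictly positive weighted sum $-2sx_1+x_2$, so it lies in $H_l$. A point with $x_1=0$ does not, because $(s,-s^2)\in\operatorname{int}C_\varepsilon$ for small $s>0$. For $c=2$, the set $H_l$ is therefore not dense in $E_l$. For $c=1$ it is dense but not homotopy dense, since no path in $\Gamma$ joins the vertical segment to the rest.

**Example 5.2** ((A3) cannot be omitted). Let $K=\{x\in\ell^1:x\ge0,\ \sum_jx_j\le1\}$, and put
$$q(x)=\sum_j4^{-j}x_j^2,\qquad F(x)=\Big\{\Big(q(x),\,q(x)-\sum_jx_j\Big)\Big\}.$$
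The set $K$ is complete and bounded. Both coordinates of $F$ are continuous, bounded and strictly convex, so (A1) and (A2) hold. As the unique minimizer of $q$, the point $0$ lies in $E_l$.

The values of $F$ at the unit vectors $e_j$ tend to $(0,-1)$. For every $x\in K$ and $\varepsilon\in(0,\delta)$,
$$F(x)-(0,-1)\subseteq C\setminus\{0\}\subseteq\operatorname{int}C_\varepsilon.$$
Hence $F(e_j)\ll^l_{C_\varepsilon}F(x)$ for large $j$, and $H_l=\emptyset$.

**Example 5.3** (conditions (i) and (ii) of Theorem 4.1 cannot both be omitted). Let $D\subseteq\mathbb R^3$ be the convex hull of $0$ and the arc $\{(-s,s^2,1):0\le s\le1\}$. Let $\bar y=(0,0,1)$, an extreme point of $D$. With $\rho(w)=|w|\,|w-\bar y|$, the map
$$\kappa(w)=(\cos2\pi w_3,\ \sin2\pi w_3,\ \rho(w),\ \rho(w)w)\in\mathbb R^6$$
identifies $0$ with $\bar y$ and is otherwise injective on $D$. Put $K=\kappa(D)$, and let $F(\kappa(w))=\{w\}$ for $w\in D\setminus\{\bar y\}$.

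Since $\bar y\in C$, condition (A1) holds. The proof of Corollary 4.2, applied to the identity on $D$, gives a strictly convex scalarization. Transferring it to $K$ yields (A2) and (A3)(a), because $D\setminus\{\bar y\}$ is convex and $K$ is compact.

For $0<s\le1$, the functional $2sw_1+w_2+s^2w_3$ is nonnegative on $D$ and vanishes on the segment from $0$ to $(-s,s^2,1)$. So these segments consist of efficient points. Consider the path that runs straight from $0$ to $(-1,1,1)$ and then along the arc to $\bar y$. Its image under $\kappa$ is a loop in $E_l$. The first two coordinates map $K$ into the unit circle, and this loop winds once around that circle. Hence the loop has no continuous extension to the disc with values in $E_l$.
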